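# JOINT CONVEXITY OF THE BREGMAN DISTANCE AND THE EXTREMALITY OF THE ENTROPY

Claude

*Autonomous unpublished manuscript*

Let $f$ be a $C^2$ function with $f''>0$ on an open interval. Bauschke and Borwein showed that its Bregman distance is jointly convex exactly when $1/f''$ is concave, and they singled out the *energy* and the *Boltzmann-Shannon entropy* as limiting cases. We prove that these two functions bound the whole class with respect to contraction.

Consider an inequality that bounds a nonnegatively weighted sum of the entropies of conditional expectations by the entropy of the random variable itself, and that holds for all positive test variables. Our main result says that it remains valid, *with the same weights*, for every $f$ whose Bregman distance is jointly convex. Conversely, this transfer property forces joint convexity. The result covers strong data processing inequalities, entropy decay of Markov processes, and entropic Brascamp-Lieb inequalities on probability spaces.

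We also show that a logarithmic Sobolev inequality implies, with the same constant, the Sobolev inequality attached to every such $f$. This answers a question of Klartag and Ordentlich. General functions of several variables are left open.

Keywords: Bregman distance, joint convexity, strong data processing, logarithmic Sobolev inequality, localization.

## 1. INTRODUCTION

Our standing assumption is that

$$\boxed{I\subseteq\mathbb R\text{ is a nonempty open interval, }f\in C^2(I),\text{ and }f''>0.}$$

The *Bregman distance* of $f$ is $D_f(x,y):=f(x)-f(y)-f'(y)(x-y)$. For a random variable $Z$ with values in a compact subset of $I$, its *$f$-entropy* is

$$\boxed{\operatorname{Ent}_f(Z):=\mathbb E f(Z)-f(\mathbb EZ)=\mathbb E D_f(Z,\mathbb EZ).}$$

The energy $\frac12x^2$ gives $\frac12\operatorname{Var}(Z)$. The Boltzmann-Shannon entropy $x\ln x-x$ gives the usual functional $\operatorname{Ent}(Z)$.

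Fix random elements $X,Y_1,\dots,Y_n$ on a common probability space. We call them a *system*. A *test variable* is a $\sigma(X)$-measurable $Z$ with values in a compact subset of $I$. Let $R_f$ be the set of all $\lambda\in[0,+\infty)^n$ such that

$$\boxed{\sum_{i=1}^n\lambda_i\operatorname{Ent}_f\big(\mathbb E[Z\mid Y_i]\big)\le\operatorname{Ent}_f(Z)\quad\text{for every test variable }Z.}\tag{C}$$

We write $R_{\rm var}$ and $R_{\rm ent}$ for the sets belonging to the energy and to the entropy. Two special cases have been studied extensively.

- If $n=1$, then $\lambda\in R_f\Leftrightarrow\lambda\eta_f\le1$. Here the *contraction coefficient* $\eta_f$ is the least $\eta\ge0$ for which $\operatorname{Ent}_f(\mathbb E[Z\mid Y])\le\eta\operatorname{Ent}_f(Z)$ for all test variables; see [2,5,17,18].
- If $X=(Y_1,\dots,Y_n)$, then $R_f$ is the *ribbon* of Beigi and Gohari [5]. The set $R_{\rm ent}$ encodes hypercontractivity and Brascamp-Lieb inequalities [2,5,8].

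Bauschke and Borwein [4] proved that $D_f$ is jointly convex if and only if $1/f''$ is concave. The same condition governs the tensorization of $f$-entropies [10,15] and the entropy method for Fokker-Planck equations [3]. It holds with $1/f''$ *affine* only for the energy and the entropy, up to affine changes [4, Remark 3.6].

*Our aim is to show that these two limiting cases are the extreme cases of (C).* We prove that, if $D_f$ is jointly convex, then for every system

$$\boxed{R_{\rm ent}\subseteq R_f\subseteq R_{\rm var},\qquad\text{and in particular}\qquad\eta_{\rm var}\le\eta_f\le\eta_{\rm ent}.}$$

Moreover, the left inclusion holds for all systems *only if* $D_f$ is jointly convex.

The right inclusion is a known linearization [5,17]. The left one is the new result. The closest earlier work that we know of is as follows.

- For operator convex generators, the contraction coefficients of divergences agree after maximizing over the law of $X$ [11]. Here that law is fixed.
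- For power functions, the logarithmic Sobolev inequality implies Beckner's inequalities [15]. Adamczak, Polaczyk, and Strzelecki [1] derived Beckner's inequalities from the *modified* logarithmic Sobolev inequality, losing a universal factor.
- For general $f$ with $1/f''$ concave, sharp Sobolev inequalities are known under curvature assumptions [3,10]. Klartag and Ordentlich [14, Question 5.2] asked whether the logarithmic Sobolev constant of a measure is extremal among the constants of all such $f$. We show that it is the largest.

The main proof passes to the Fenchel conjugate, where joint convexity becomes log-concavity of $(f^*)''$. The dual form of (C) is linear in this function and involves a single linear constraint. Localization then reduces it to truncated exponentials, which are exactly the second derivatives belonging to the energy and the entropy.

Section 2 contains the tools. The main theorem is proved in Section 3 and applied in Section 4. Section 5 treats Sobolev inequalities by a separate, direct argument. Section 6 concerns several variables.

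## 2. PRELIMINARIES

**Fact 2.1.** [4, Theorem 5.3] $D_f$ is jointly convex $\Leftrightarrow$ $1/f''$ is concave.

The next two observations follow from the definition and from Taylor's formula.

**Fact 2.2.** Let $c\in I$.

(i) $\mathbb ED_f(Z,c)=\operatorname{Ent}_f(Z)+D_f(\mathbb EZ,c)\ge\operatorname{Ent}_f(Z)$.

(ii) If $W$ is bounded, then $\varepsilon^{-2}\operatorname{Ent}_f(c+\varepsilon W)\to\frac12f''(c)\operatorname{Var}(W)$ as $\varepsilon\to0$.

### CONJUGATES

For a bounded Borel function $q\ge0$ with compact support, put

$$\boxed{G_q(s):=\int_0^s(s-t)q(t)\,dt,\qquad\text{so that}\qquad G_q'(s)=\int_0^sq(t)\,dt.}$$

We call $q$ a *needle* if $q(t)=\kappa e^{\alpha t}\mathbf 1_{[a,b]}(t)$ with $\kappa>0$, $\alpha\in\mathbb R$, and $a<0<b$.

**Lemma 2.3.** Suppose $0\in I$ and $f(0)=f'(0)=0$. Let $J\subset I$ be a compact interval with $0$ in its interior. Define $p:=(1/f'')\circ(f')^{-1}$ on $f'(J)$, and $p:=0$ elsewhere. Then:

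(i) $G_p(s)=\max_{x\in J}\big(sx-f(x)\big)$ for every $s\in\mathbb R$, and the maximum is attained at $x=G_p'(s)$. Also, $G_p'(f'(x))=x$ for $x\in J$.

(ii) If $D_f$ is jointly convex, then $p$ is log-concave.

(iii) Every needle arises in this way from a function whose second derivative has an affine reciprocal.

*Proof.* Let $\psi:=(f')^{-1}$ and $m:=1/f''$. Then $\psi'=m\circ\psi$ and $\psi(0)=0$.

"(i)": We have $G_p'=\psi$ on $f'(J)$, and $G_p'$ is constant on either side of this interval. Hence $G_p'(s)$ is the unique maximizer. The maximum is therefore a differentiable function of $s$ with derivative $G_p'$, and it vanishes at $0$.

"(ii)": By Fact 2.1, $m$ is concave. The function $\ln\circ m\circ\psi$ is locally Lipschitz, and its right derivative equals $m'_+\circ\psi$, which is decreasing.

"(iii)": Given a needle, define $g$ on $\{x:\kappa+\alpha x>0\}$ by $g''(x)=1/(\kappa+\alpha x)$ and $g(0)=g'(0)=0$. Then $g'$ maps onto $\mathbb R$, and $(1/g'')\big((g')^{-1}(t)\big)=\kappa e^{\alpha t}$. Take $J:=(g')^{-1}([a,b])$. $\square$

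Part (ii) is a form of a familiar description of log-concave densities; see [6].

### LOCALIZATION

The next result is a one-dimensional version of the localization lemma of Lovász and Simonovits [16] and of Kannan, Lovász, and Simonovits [13]. We need it for discontinuous data, so we include a proof. It follows the extreme point approach of Fradelizi and Guédon [12].

**Lemma 2.4.** Let $S$ be a compact interval with $0$ in its interior. Let $r,w$ be bounded Borel functions on $S$ such that

$$t\,r(t)\ge0\quad\text{and}\quad w(t)\le C|r(t)|\qquad\text{for all }t\in S,$$

where $C>0$. Call a function $q$ supported in $S$ *balanced* if $\int qr=0$. If $\int qw\le0$ for every balanced needle $q$, then $\int pw\le0$ for every balanced bounded log-concave $p$.

*Proof.* Assume to the contrary that $\int pw>0$. Let $w_0:=\min\{w,0\}$ on $[-\varepsilon,\varepsilon]$ and $w_0:=w$ elsewhere, with $\varepsilon>0$ so small that $\int pw_0>0$.

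Let $\mathcal Q$ be the set of balanced log-concave probability densities on $S$. We identify functions that agree almost everywhere and use upper semicontinuous representatives. Put

$$\delta:=\sup_{q\in\mathcal Q}\int qw_0>0,\qquad\mathcal Q':=\Big\{q\in\mathcal Q:\int qw_0\ge\delta/2\Big\}.$$

*Step 1: $\mathcal Q'$ is uniformly bounded.* Let $q\in\mathcal Q'$. Then $\int_{|t|>\varepsilon}q|r|\ge\delta/(2C)$. By symmetry, we may assume that $\int_{t>\varepsilon}q|r|\ge\delta/(4C)$. Since $q$ is balanced, also $\int_{t<0}q|r|\ge\delta/(4C)$. Thus $q$ gives mass at least $\beta:=\delta/(4C\|r\|_\infty)$ to each of the sets $\{t>\varepsilon\}$ and $\{t<0\}$.

Let $q$ attain its maximum $M$ at $t_0$. One of the two sets has distance at least $\varepsilon/2$ from $t_0$. Take $t$ in that set, and let $t'$ be the midpoint of $t$ and $t_0$. Since $q\ge q(t')$ between $t_0$ and $t'$, we have $q(t')\le4/\varepsilon$. Log-concavity gives

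$$q(t)\le q(t')^2/M\le16/(\varepsilon^2M).$$

Hence $\beta\le16|S|/(\varepsilon^2M)$, which bounds $M$.

This step also shows that $0$ is interior to the support of every $q\in\mathcal Q'$, and that $\int_{t>0}qr>0>\int_{t<0}qr$.

*Step 2: choice of a maximizer.* The members of $\mathcal Q'$ are unimodal and uniformly bounded, and pointwise limits preserve log-concavity. By Helly's selection theorem and dominated convergence, $\mathcal Q'$ is compact in $L^2(S)$. So $\mathcal M:=\{q\in\mathcal Q:\int qw_0=\delta\}$ is nonempty and compact. Choose $q\in\mathcal M$ of largest $L^2$ norm.

*Step 3: $q$ is a needle.* Let $e_\alpha(t):=\frac12q(0)e^{\alpha t}$. The function $\alpha\mapsto\int\min\{q,e_\alpha\}\,r$ is continuous. It tends to $\int_{t>0}qr>0$ as $\alpha\to+\infty$, and to $\int_{t<0}qr<0$ as $\alpha\to-\infty$. Fix a zero $\alpha$ and set

$$q_1:=\min\{q,e_\alpha\},\qquad q_2:=q-q_1=e_\alpha\cdot(q/e_\alpha-1)_+.$$

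Both functions are balanced, and both are positive near $0$. Clearly $q_1$ is log-concave. So is $q_2$, because $\ln(q/e_\alpha)$ is concave and $y\mapsto\ln(e^y-1)$ is increasing and concave on $(0,+\infty)$.

Let $\theta:=\int q_1\in(0,1)$. Then $q$ is a proper convex combination of $q_1/\theta$ and $q_2/(1-\theta)$, which lie in $\mathcal Q$. Consequently both lie in $\mathcal M$. Strict convexity of the squared norm forces $q_1=\theta q$. Since $\theta<1$, this means that $q=e_\alpha/\theta$ almost everywhere on $\{q>0\}$.

Thus $q$ is a balanced needle with $\int qw\ge\int qw_0>0$, a contradiction. $\square$

## 3. CONTRACTION AND JOINT CONVEXITY

### BASIC RESULTS

Throughout this section, $W_i$ denotes $\mathbb E[W\mid Y_i]$ for a random variable $W$.

**Lemma 3.1.** For every system:

(i) $R_f\subseteq R_{\rm var}$.

(ii) If $1/f''$ is affine, then $R_{\rm ent}\subseteq R_f$.

*Proof.* "(i)": Apply (C) to $c+\varepsilon W$ and use Fact 2.2.(ii).

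"(ii)": Write $1/f''(x)=\kappa+\alpha x$. If $\alpha\ne0$, then $\operatorname{Ent}_f(W)=\alpha^{-2}\operatorname{Ent}(\kappa+\alpha W)$. If $\alpha=0$, then $R_f=R_{\rm var}$, and we apply (i) to the entropy. $\square$

The following dual inequality is the core of the argument. For the entropy itself, it is a form of the duality between subadditivity and Brascamp-Lieb inequalities [8].

**Proposition 3.2.** Let $\lambda\in R_{\rm ent}$ and $\tau\in\mathbb R$. Let each $V_i$ be bounded and $\sigma(Y_i)$-measurable, and set

$$U:=\tau+\sum_{i=1}^n\lambda_i\,\mathbb E[V_i\mid X].$$

Suppose $p$ is a bounded log-concave function with compact support and $\mathbb EG_p'(U)=0$. Then

$$\mathbb EG_p(U)\le\sum_{i=1}^n\lambda_i\,\mathbb EG_p(V_i).\tag{D}$$

*Proof.* Note first that, for every bounded $\sigma(X)$-measurable $W$ with $\mathbb EW=0$,

$$\mathbb E[UW]=\sum_i\lambda_i\,\mathbb E[V_iW]=\sum_i\lambda_i\,\mathbb E[V_iW_i].\tag{1}$$

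*Step 1: needles.* Let $q$ be a needle with $\mathbb EG_q'(U)=0$. By Lemma 2.3.(iii), $q$ comes from a function $g$ with $1/g''$ affine and from a compact interval $J$.

The variable $W:=G_q'(U)$ is $\sigma(X)$-measurable, takes values in $J$, and has mean $0$. Each $W_i$ also takes values in $J$ and has mean $0$. Since $g(0)=0$, Lemma 3.1.(ii) gives

$$\sum_i\lambda_i\,\mathbb Eg(W_i)\le\mathbb Eg(W).$$

Using Lemma 2.3.(i) twice, together with (1), we obtain

$$\mathbb EG_q(U)=\mathbb E[UW]-\mathbb Eg(W)\le\sum_i\lambda_i\,\mathbb E\big[V_iW_i-g(W_i)\big]\le\sum_i\lambda_i\,\mathbb EG_q(V_i).$$

*Step 2: localization.* For a bounded random variable $T$, define

$$k_T(t):=\begin{cases}\mathbb E(T-t)_+,&t>0,\\ \mathbb E(t-T)_+,&t<0,\end{cases}\qquad\text{and let}\qquad r(t):=\begin{cases}\mathbb P(U>t),&t>0,\\ -\mathbb P(U<t),&t<0.\end{cases}$$

Set both functions equal to $0$ at $t=0$, and put $w:=k_U-\sum_i\lambda_ik_{V_i}$. By Fubini's theorem, every bounded Borel $q\ge0$ with compact support satisfies

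$$\mathbb EG_q'(U)=\int qr,\qquad\mathbb EG_q(U)-\sum_i\lambda_i\,\mathbb EG_q(V_i)=\int qw.$$

Moreover, $t\,r(t)\ge0$ and $w\le k_U\le\|U\|_\infty|r|$.

Choose a compact interval $S$ that contains the support of $p$ and has $0$ in its interior. Step 1 is precisely the hypothesis of Lemma 2.4. Since $p$ is balanced, $\int pw\le0$, which is (D). $\square$

### THE MAIN RESULT

**Theorem 3.3.** Let $f\in C^2(I)$ with $f''>0$. The following are equivalent.

(i) $D_f$ is jointly convex.

(ii) $R_{\rm ent}\subseteq R_f$ for every system.

(iii) $\eta_f\le\eta_{\rm ent}$ whenever $X$ and $Y$ take at most four values each.

*Proof.* "(i)$\Rightarrow$(ii)": Let $\lambda\in R_{\rm ent}$, and let $Z$ be a test variable with mean $c$. Replace $f$ by $x\mapsto D_f(x+c,c)$ and $Z$ by $Z-c$. This changes none of the terms in (C). So we may assume that

$$\mathbb EZ=0\quad\text{and}\quad f(0)=f'(0)=0.$$

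Choose a compact interval $J\subset I$ that contains the range of $Z$ and has $0$ in its interior. The function $p$ of Lemma 2.3 is log-concave. Set

$$V_i:=f'(Z_i),\qquad U:=\tau+\sum_i\lambda_i\,\mathbb E[V_i\mid X].$$

The quantity $\mathbb EG_p'(U)$ depends continuously on $\tau$. It equals $\min J<0$ for very negative $\tau$, and $\max J>0$ for very large $\tau$. We may therefore choose $\tau$ so that $\mathbb EG_p'(U)=0$.

By Lemma 2.3.(i), we have $f(Z)\ge UZ-G_p(U)$ and $V_iZ_i=f(Z_i)+G_p(V_i)$. With (1) and (D), it follows that

$$\begin{aligned}\operatorname{Ent}_f(Z)=\mathbb Ef(Z)&\ge\sum_i\lambda_i\,\mathbb E[V_iZ_i]-\mathbb EG_p(U)\\&=\sum_i\lambda_i\,\mathbb Ef(Z_i)+\Big(\sum_i\lambda_i\,\mathbb EG_p(V_i)-\mathbb EG_p(U)\Big)\\&\ge\sum_i\lambda_i\operatorname{Ent}_f(Z_i).\end{aligned}$$

"(ii)$\Rightarrow$(iii)": Take $n=1$.

"(iii)$\Rightarrow$(i)": This uses the classical link between joint convexity and tensorization [10,15]. Let $A$ and $B$ be independent Bernoulli variables with parameters $a,b\in(0,1)$, and let $X:=(A,B)$. According to an independent fair coin, let $Y$ be $(1,A)$ or $(2,B)$. Then $\eta_f\le\frac12$ means that

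$$\mathbb Ef(\mathbb E[Z\mid A])-f(\mathbb EZ)\le\mathbb Ef(Z)-\mathbb Ef(\mathbb E[Z\mid B])$$

for all test variables. This is exactly the convexity inequality, with weights $b$ and $1-b$, for the function

$$j_a(x,y):=af(x)+(1-a)f(y)-f(z)=aD_f(x,z)+(1-a)D_f(y,z),$$

where $z:=ax+(1-a)y$.

For the entropy, $j_a$ is convex by Fact 2.1, and so $\eta_{\rm ent}\le\frac12$. By (iii), $j_a$ is convex for $f$ as well. Finally, $j_a/a\to D_f$ pointwise as $a\to0^+$. $\square$

**Remark 3.4.** Extend $f$ to the closure of $I$ by its limits, which may be $+\infty$. If $\lambda\in R_f$, then (C) holds for every integrable $\sigma(X)$-measurable $Z$ with values in this closure and with $\mathbb EZ\in I$.

To see this, replace $f$ by $D_f(\cdot,\mathbb EZ)\ge0$ and truncate $Z$ to compact intervals that increase to $I$. The right side of (C) converges by monotone convergence. The conditional expectations converge in $L^1$, so Fatou's lemma applies on the left.

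### LIMITING CASES

The bound is attained by every member of the class that behaves like the entropy at an endpoint; compare [4, Section 4].

**Corollary 3.5.** Suppose $D_f$ is jointly convex, $\inf I=0$, and $xf''(x)\to L\in(0,+\infty)$ as $x\to0^+$. Then $R_f=R_{\rm ent}$ for every system.

*Proof.* As $\varepsilon\to0^+$, the second derivative of $x\mapsto f(\varepsilon x)/\varepsilon$ tends to $L/x$, locally uniformly on $(0,+\infty)$. Hence $\varepsilon^{-1}\operatorname{Ent}_f(\varepsilon Z)\to L\operatorname{Ent}(Z)$ whenever $Z$ takes values in a compact subset of $(0,+\infty)$. This gives $R_f\subseteq R_{\rm ent}$. Theorem 3.3 gives the reverse inclusion. $\square$

**Remark 3.6.** Suppose $f''$ is a positive mixture of reciprocals of positive affine functions. Then $R_{\rm ent}\subseteq R_f$ follows simply by integrating Lemma 3.1.(ii). This covers the powers $x^s$ with $1<s\le2$ and the Fermi-Dirac entropy. Such mixtures are real-analytic, however, and a concave function $1/f''$ need not even be differentiable.

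**Example 3.7.** On $I=(-\infty,1)$, let $f(x):=\frac12x^2$ for $x\le0$, and $f(x):=x+(1-x)\ln(1-x)$ for $0\le x<1$. This is [4, Example 5.4]. Since $1/f''(x)=\min\{1,1-x\}$, Remark 3.6 does not apply. Corollary 3.5, applied to $x\mapsto f(1-x)$, nevertheless yields $R_f=R_{\rm ent}$.

Not every linear inequality between entropies transfers. It matters that $Z$ itself stands on the right side of (C).

**Example 3.8.** Let $X$ be a fair bit. Let $Y$ take the even values and $Y'$ the odd values in $\{0,\dots,6\}$, the value $k$ having probability $\binom6k/32$. In both cases, let the conditional probability of $X=1$ given the value $k$ be $k/6$.

If $Z$ equals $z_0$ or $z_1$ according to the value of $X$, then

$$\operatorname{Ent}_f(\mathbb E[Z\mid Y])-\operatorname{Ent}_f(\mathbb E[Z\mid Y'])=\frac1{32}\sum_{k=0}^6(-1)^k\binom6kf\Big(z_0+\frac k6(z_1-z_0)\Big).$$

For the entropy, this is always nonnegative, because the sixth derivative is positive. The function of Example 3.7 satisfies $f(x)=\frac12x^2+\frac16x_+^3+O(x^4)$ near $0$. For this function and $z_1=-z_0=3\varepsilon>0$, the sum equals $-\varepsilon^3+O(\varepsilon^4)$, which is negative for small $\varepsilon$.

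## 4. CONSEQUENCES

In this section,

$$\boxed{D_f\text{ is jointly convex.}}$$

**Corollary 4.1.** (Strong data processing) Suppose $I=(0,+\infty)$ and $f(1)=0$. For $\nu\ll\mu$, write $\Delta_f(\nu\|\mu):=\int f(d\nu/d\mu)\,d\mu$. Fix a probability measure $\mu$, a Markov kernel $K$, and $\eta>0$. Assume that

$$\mathrm{KL}(\nu K\|\mu K)\le\eta\,\mathrm{KL}(\nu\|\mu)\quad\text{for all probability measures }\nu\ll\mu.$$

Then $\Delta_f(\nu K\|\mu K)\le\eta\,\Delta_f(\nu\|\mu)$ for all such $\nu$.

*Proof.* Let $X$ have law $\mu$, and let $Y$ be its image under $K$. If $Z=\frac{d\nu}{d\mu}(X)$, then $\mathbb E[Z\mid Y]=\frac{d(\nu K)}{d(\mu K)}(Y)$. Since $\operatorname{Ent}$ is positively homogeneous, $\eta_{\rm ent}\le\eta$. Apply Theorem 3.3 and Remark 3.4. $\square$

In the next two results, $\varphi$ ranges over the measurable functions with values in a compact subset of the relevant interval. Entropies are taken with respect to $\mu$.

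**Corollary 4.2.** (Entropy decay) Let $(P_t)$ be a semigroup of Markov kernels with invariant probability measure $\mu$. Reversibility is not assumed. If $\operatorname{Ent}(P_t\varphi)\le e^{-\rho t}\operatorname{Ent}(\varphi)$ for all $\varphi$ and all $t\ge0$, then

$$\operatorname{Ent}_f(P_t\varphi)\le e^{-\rho t}\operatorname{Ent}_f(\varphi)\quad\text{for all }\varphi\text{ and all }t\ge0.$$

*Proof.* Let $Y$ have law $\mu$, and let $X$ have conditional law $P_t(Y,\cdot)$. Then $X$ has law $\mu$, and $\mathbb E[\varphi(X)\mid Y]=P_t\varphi(Y)$. Apply Theorem 3.3. $\square$

**Corollary 4.3.** (Modified logarithmic Sobolev inequalities) Let $L$ generate a Markov chain on a finite set with invariant probability measure $\mu$, and put $\mathcal E(\varphi,\chi):=-\int\chi\,L\varphi\,d\mu$. If $\rho\operatorname{Ent}(\varphi)\le\mathcal E(\varphi,\ln\varphi)$ for all $\varphi$, then

$$\rho\operatorname{Ent}_f(\varphi)\le\mathcal E\big(\varphi,f'(\varphi)\big)\quad\text{for all }\varphi.$$

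*Proof.* We have $\frac d{dt}\operatorname{Ent}_f(P_t\varphi)=-\mathcal E\big(P_t\varphi,f'(P_t\varphi)\big)$. Thus each of the two inequalities is equivalent to the corresponding decay estimate in Corollary 4.2. $\square$

**Corollary 4.4.** (Approximate tensorization) Let $X=(X_1,\dots,X_n)$ have an arbitrary law. Let $Y_i$ consist of all coordinates except the $i$th, and let $C>1/n$. If

$$\operatorname{Ent}_f(Z)\le C\sum_{i=1}^n\Big(\operatorname{Ent}_f(Z)-\operatorname{Ent}_f\big(\mathbb E[Z\mid Y_i]\big)\Big)$$

holds for all test variables with the entropy in place of $f$, then it holds for $f$.

*Proof.* The inequality is (C) with $\lambda_i=1/(n-1/C)$. $\square$

**Example 4.5.** Let $X$ be uniform on the unit sphere of $\mathbb R^n$, where $n\ge2$. Carlen, Lieb, and Loss [9] proved that $\sum_i\operatorname{Ent}(\mathbb E[Z\mid X_i])\le2\operatorname{Ent}(Z)$ for positive functions $Z$ of $X$. By Theorem 3.3, every test variable satisfies

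$$\sum_{i=1}^n\operatorname{Ent}_f\big(\mathbb E[Z\mid X_i]\big)\le2\operatorname{Ent}_f(Z).$$

## 5. SOBOLEV INEQUALITIES

For gradient inequalities, we do not wish to assume that a semigroup is available. Instead, we compare $\operatorname{Ent}_f$ directly with a functional used by Bobkov and Götze [7]. Let

$$\boxed{\gamma:I\to\mathbb R\text{ be an antiderivative of }\sqrt{f''}.}$$

Comparing $f$ with a tangent entropy at the mean is an idea from [3]. Here we make the comparison in the coordinate $\gamma$ and leave the point of tangency free.

**Theorem 5.1.** Suppose $D_f$ is jointly convex and $Z$ takes values in a compact subset of $I$. Then

$$\operatorname{Ent}_f(Z)\le\frac14\sup_{a\in\mathbb R}\operatorname{Ent}\big((\gamma(Z)+a)^2\big),$$

where $0\ln0:=0$.

*Proof.* Let $m:=1/f''$ and $\sigma:=\sqrt m\circ\gamma^{-1}$. The positive function $\sigma$ is locally Lipschitz on $\gamma(I)$, and its right derivative is $\frac12m'_+\circ\gamma^{-1}$. By Fact 2.1, $\sigma$ is concave.

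*Step 1: a pointwise bound.* Fix $c\in I$ and put $y_0:=\gamma(c)$. Choose $\kappa$ such that $\kappa\sigma(y_0)$ is a supergradient of $\sigma$ at $y_0$, and let

$$\ell(y):=1+\kappa(y-y_0).$$

Then $0<\sigma\le\sigma(y_0)\ell$ on $\gamma(I)$.

Let $t$ lie between $y_0$ and $s$. With $\theta:=\sigma(s)/\ell(s)$, the concave function $\sigma-\theta\ell$ is nonnegative at $y_0$ and at $s$, hence also at $t$. Therefore

$$\sigma(s)/\sigma(t)\le\ell(s)/\ell(t).$$

In the coordinate $y=\gamma(x)$, we have $dx=\sigma\,dy$ and $f''(x)\,dx=dy/\sigma$. Thus

$$D_f(x,c)=\int_{y_0}^y\!\int_{y_0}^s\frac{\sigma(s)}{\sigma(t)}\,dt\,ds\le\int_{y_0}^y\!\int_{y_0}^s\frac{\ell(s)}{\ell(t)}\,dt\,ds=\frac{\ell(y)^2\ln\ell(y)^2-\ell(y)^2+1}{4\kappa^2}.\tag{2}$$

For $\kappa=0$, the last expression is to be read as $\frac12(y-y_0)^2$.

*Step 2: choice of the point of tangency.* Let $T:=\gamma(Z)$ take its values in $[T_-,T_+]\subset\gamma(I)$. The graph of the superdifferential of $\sigma$ over $[T_-,T_+]$ is connected. Hence so is the set of pairs $(y_0,\kappa)$ from Step 1 with $y_0\in[T_-,T_+]$. On this set, the continuous function

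$$N(y_0,\kappa):=\mathbb E\big[(T-y_0)(1+\ell(T))\big]$$

is nonnegative when $y_0=T_-$ and nonpositive when $y_0=T_+$. Choose a pair with $N=0$.

*Step 3: conclusion.* If $\kappa\ne0$, then $\mathbb E\ell(T)^2=1+\kappa N=1$. Fact 2.2.(i) and (2) give

$$\operatorname{Ent}_f(Z)\le\frac1{4\kappa^2}\operatorname{Ent}\big(\ell(T)^2\big)=\frac14\operatorname{Ent}\big((T-y_0+1/\kappa)^2\big).$$

If $\kappa=0$, then $y_0=\mathbb ET$, and so

$$\operatorname{Ent}_f(Z)\le\frac12\operatorname{Var}(T)=\lim_{a\to+\infty}\frac14\operatorname{Ent}\big((T+a)^2\big).\qquad\square$$

Now let $\mu$ be a Borel probability measure on a metric space, for instance on $\mathbb R^N$. Write $|\nabla\varphi|$ for the local slope of a locally Lipschitz function $\varphi$. Define three constants as the least ones, possibly $+\infty$, in the following inequalities:

$$\begin{aligned}\operatorname{Var}(\varphi)&\le C_{\rm P}\int|\nabla\varphi|^2d\mu,\\ \operatorname{Ent}(\varphi^2)&\le2C_{\rm LS}\int|\nabla\varphi|^2d\mu,\\ \operatorname{Ent}_f(\varphi)&\le\frac{C_f}2\int f''(\varphi)|\nabla\varphi|^2d\mu.\end{aligned}$$

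The test functions are bounded and locally Lipschitz. In the third inequality, their values lie in a compact subset of $I$.

**Corollary 5.5.** If $D_f$ is jointly convex, then $C_{\rm P}\le C_f\le C_{\rm LS}$.

*Proof.* The first inequality follows from Fact 2.2.(ii). For the second, apply the logarithmic Sobolev inequality to $\gamma(\varphi)+a$, whose squared slope is $f''(\varphi)|\nabla\varphi|^2$. Then use Theorem 5.1. $\square$

By truncation, the third inequality extends to all integrable locally Lipschitz $\varphi$ with values in $I$. In particular, it applies to positive locally Lipschitz probability densities when $I=(0,+\infty)$. Corollary 5.5 thus answers [14, Question 5.2] in the affirmative, with no curvature or log-concavity assumption on $\mu$.

## 6. SEVERAL VARIABLES

Let $F$ be a convex $C^2$ function on an open convex subset of $\mathbb R^N$. The definitions of $\operatorname{Ent}_F$ and $R_F$ carry over to vector-valued test variables. So does the proof of "(iii)$\Rightarrow$(i)" in Theorem 3.3: if $R_{\rm ent}\subseteq R_F$ for all systems, then $D_F$ is jointly convex.

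**Proposition 6.1.** Suppose $F(x)=\sum_{k=1}^Mf_k(\langle a_k,x\rangle)$, where each $f_k$ satisfies the standing assumption and has a jointly convex Bregman distance. Then $R_{\rm ent}\subseteq R_F$ for every system.

*Proof.* We have $\operatorname{Ent}_F(Z)=\sum_k\operatorname{Ent}_{f_k}(\langle a_k,Z\rangle)$, and conditional expectation commutes with $\langle a_k,\cdot\rangle$. Apply Theorem 3.3 to each term. $\square$

This covers all separable functions whose summands satisfy the standing assumption and have jointly convex distances. Our method does not reach further. For general $F$, the balancing condition consists of $N$ equations, and the Hessian of the conjugate is no longer a scalar weight. Matrix versions of the sets $R_f$ are studied in [19].

**Open Problem 6.2.** *Does joint convexity of $D_F$ imply $R_{\rm ent}\subseteq R_F$ for every system? In particular, is this true for the spectral function $F(A)=\operatorname{trace}(A\ln A-A)$?*
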